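# When depth can replace degree in polynomial lazy maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deeply lazy maps approximate a posterior by composing transport maps that each act on a few directions, and these layers are often polynomials of small fixed degree. We ask whether adding layers can make up for the fixed degree. The difficulty is that the degree of the composition grows exponentially with depth, while the variational objective integrates the map over the whole space. We determine the smallest degree at which such compositions are universal in reverse Kullback–Leibler divergence. It is three in every dimension $d\ge2$, even with layers of rank one, and it is five when $d=1$. On the line, the only positive densities with an exponential moment that cubic layers can approximate are the Gaussians. For the forward divergence, degree three suffices in every dimension. As a consequence, there are posteriors that cubic lazy maps can approximate only by acting on a direction about which the data say nothing.

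## 1 Introduction

Variational inference by measure transport seeks a map $T$ that pushes a standard Gaussian $\rho$ close to a posterior $\pi$ on $\mathbb R^d$ [8]. The map is trained by minimizing the reverse Kullback–Leibler (KL) divergence $\mathcal D_{\rm KL}(T_\sharp\rho\,\|\,\pi)$, or equivalently by maximizing the evidence lower bound.

Brennan, Bigoni, Zahm, Spantini and Marzouk [4] build $T$ from *lazy* layers. Each layer is nonlinear only on a small subspace, selected by the gradient-based diagnostic of [17]. Their convergence statement assumes that every layer is optimal among all diffeomorphisms of its subspace. Several of their experiments instead use polynomial layers of fixed low degree, including cubic layers of rank one, and rely on depth for expressiveness. Can such compositions drive the training objective to zero?

Existing approximation results do not settle this. Polynomial transports are known to be universal as their *degree* grows [9, 15], with rates in several divergences [3, 18]. Depth is known to replace degree on *compact sets*, both for narrow networks with polynomial activations [10] and for controlled flows [1, 5, 12]. Composite polynomials have also been used for weighted approximation of particular functions on the line [16]. With a Gaussian reference, however, $\ell$ layers of degree $p$ give a polynomial of degree up to $p^\ell$, whose values far outside any fixed compact set can dominate the objective. We are not aware of an earlier result that decides universality in this setting, apart from the failure of flows with constant Jacobian determinant [6].

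Here we answer the question for every degree, rank and dimension. The answer rests on two observations. First, universality follows once the layers can approximate a single *bounded* map together with its log-Jacobian. Quintic layers can do this on the line, and cubic layers can do it with the help of a second coordinate. Second, a monotone cubic can shrink an interval only slowly, in a sense made precise by an elementary inequality. This slow contraction makes cubic compositions on the line rigid.

**Preliminaries.** We write $\rho$ for the standard Gaussian in any dimension and identify distributions with their densities. A density $\pi$ is *regular* if it is smooth and positive, has finite moments of all orders, and $|\log\pi|$ grows at most polynomially. For a map $F$ we put $j_F=\log|\det\nabla F|$. If $F$ is a diffeomorphism, then

$$\mathcal D_{\rm KL}(F_\sharp\mu\,\|\,\pi)=\int\big(\log\mu-j_F-\log\pi\circ F\big)\,\mathrm d\mu. \tag{1}$$

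In §2 we state the classification. In §3 we give the constructions behind its positive part, and in §4 the rigidity behind its negative part. Consequences for the algorithm of [4] appear in §5.

## 2 Polynomial lazy maps

A *layer* of rank $r$ and degree $p$ is a map

$$T(z)=U\begin{bmatrix}\tau(z_1,\dots,z_r)\\ z_\perp\end{bmatrix},\qquad z_\perp=(z_{r+1},\dots,z_d).$$

Here $U$ is orthogonal, and $\tau$ is lower triangular with polynomial components of total degree at most $p$ and with $\partial_i\tau_i>0$ everywhere. Let $\mathcal C_{p,r}$ be the set of finite compositions of such layers, and write $\mathcal C_p=\mathcal C_{p,1}\subset\mathcal C_{p,r}$. By the singular value decomposition, $\mathcal C_p$ contains every invertible affine map.

We call $\mathcal C_{p,r}$ *universal in reverse KL* if

$$\inf_{\mathfrak T\in\mathcal C_{p,r}}\mathcal D_{\rm KL}(\mathfrak T_\sharp\rho\,\|\,\pi)=0\quad\text{for every regular }\pi.$$

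Universality in forward KL is defined in the same way with $\mathcal D_{\rm KL}(\pi\,\|\,\mathfrak T_\sharp\rho)$.

**Proposition 1 (Classification).** *Let $1\le r\le d$ and $p\ge1$.*

1. *$\mathcal C_{p,r}$ is universal in reverse KL if and only if either $p\ge5$, or $p\ge3$ and $d\ge2$.*
2. *$\mathcal C_{p,r}$ is universal in forward KL if and only if $p\ge3$.*

The proof is given in Appendix A.1. The rank plays no role, but the direction of the divergence does. This matters for lazy maps, whose error bounds concern the forward divergence while their training uses the reverse one.

## 3 Controlling the tails

Let $\mathcal A$ be the set of $C^1$ maps $F:\mathbb R^d\to\mathbb R^d$ with $\det\nabla F\neq0$ such that $F$ and $j_F$ grow at most polynomially. It is closed under composition. A positive polynomial in one variable is bounded away from zero, so $\mathcal A$ contains both $\mathcal C_p$ and the set $\mathcal C_p^{-1}$ of inverses of its elements.

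Let $\mu$ be a probability measure with finite moments of all orders. We say that $F_n\to F$ *under $\mu$* if $F_n\to F$ and $j_{F_n}\to j_F$ in $L^q(\mu)$ for every $q<\infty$. This defines a pseudometrizable topology on $\mathcal A$, and $\overline{\mathcal S}(\mu)$ denotes the closure of a subset $\mathcal S$.

A *squashing function* is a bounded $C^1$ function $\sigma:\mathbb R\to\mathbb R$ with

$$\sigma'>0,\qquad |\sigma(z)|\le|z|,\qquad |\log\sigma'(z)|\le Cz^2.$$

An example is $\arctan$. For $R\ge1$ we put $\Sigma_R(z)=\big(R\sigma(z_1/R),\dots,R\sigma(z_d/R)\big)$.

**Proposition 2 (One squashing function suffices).** *Let $\mathcal S$ be $\mathcal C_p$ or $\mathcal C_p^{-1}$ with $p\ge3$, and let $\mu$ be regular. Suppose that, for some squashing function, $\Sigma_R\in\overline{\mathcal S}(\mu)$ for all $R\ge1$. Then $\overline{\mathcal S}(\mu)$ contains every smooth diffeomorphism in $\mathcal A$, and*
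$$\inf_{F\in\mathcal S}\mathcal D_{\rm KL}(F_\sharp\mu\,\|\,\pi)=0\quad\text{for every regular }\pi.$$

**Proposition 3 (Squashing with polynomials).** *The hypothesis of Proposition 2 holds in each of the following cases:*

1. *$d=1$, $\mathcal S=\mathcal C_5$ and $\mu=\rho$;*
2. *$d\ge2$, $\mathcal S=\mathcal C_3$ and $\mu=\rho$;*
3. *$d\ge1$, $\mathcal S=\mathcal C_3^{-1}$ and $\mu$ is any regular density.*

The proofs are given in Appendices A.2 and A.3. Case 1 shows where the threshold comes from. Consider the increasing quintic

$$P(x)=x+\tfrac{31}{25}\,x(1-x^2)^2,\qquad \lambda=P'(0)=2.24. \tag{2}$$

It preserves $[-1,1]$, so the rescaled iterate $P^{\circ n}(z/\lambda^n)$ is bounded by one for $|z|\le\lambda^n$. Outside this window it grows with degree $5^n$, while the Gaussian mass there is about $\exp(-\lambda^{2n}/2)$. The Gaussian decay prevails because $\lambda^2=5.0176>5$.

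## 4 Rigidity of cubic maps

To imitate (2), cubic layers would have to shrink a window by a factor of about $\sqrt3$ per layer while keeping unit slope at its center. A single cubic can divide the length of an interval by four, but only by treating its two sides unequally. The following notion of size accounts for this. For an interval $[-a,b]$ with $a,b>0$, put

$$N(a,b)=\Big(\frac{2a^2b^2}{a+b}\Big)^{1/3}.$$

**Proposition 4 (Cubics contract slowly).** *Let $\phi(s)=s+\beta s^2+\gamma s^3$ be nondecreasing, that is, $\beta^2\le3\gamma$. If $\phi([-a,b])=[-a',b']$, then $N(a',b')\ge4^{-1/3}N(a,b)$.*

The proof is given in Appendix A.4. Since $4^{1/3}<\sqrt3$, cubics fall short. The next proposition turns this gap into a statement about arbitrary sequences of compositions. Let $\mathcal K$ be the set of finite compositions of nonconstant nondecreasing polynomials of degree at most three on $\mathbb R$. Derivatives may vanish here, so $\mathcal K$ includes the integrated squares $c+\int h^2$ of [4] with $h$ affine.

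**Proposition 5 (Rigidity).** *Let $\pi$ be a positive density on $\mathbb R$ with $\int e^{|x|^\alpha}\mathrm d\pi<\infty$ for some $\alpha>0$. Let $G_j\in\mathcal K$ satisfy*

$$(G_j)_\sharp\rho\to\pi\ \text{weakly},\qquad \sup_j\int|G_j|^q\,\mathrm d\rho<\infty\ \text{ for some }q>0. \tag{3}$$

*Then $\pi=G_\sharp\rho$ for some $G\in\mathcal K$. If $\alpha>2/3$, then $\pi$ is Gaussian. Condition (3) holds whenever $\mathcal D_{\rm KL}((G_j)_\sharp\rho\,\|\,\pi)\to0$.*

The proof is given in Appendix A.5. Thus a target with stretched exponential tails is either represented exactly at finite depth or cannot be approximated at all. Convergence in any Wasserstein distance also implies (3).

## 5 Examples

### 5.1 A posterior with one informed direction

Let $\pi(x)\propto f(u^\top x)\rho(x)$ with $|u|=1$. Logistic regression with one observation is an example, with $f(s)=(1+e^{-s})^{-1}$.

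At rank one, Algorithm 2 of [4] takes the direction of the next layer to be the leading eigenvector of a diagnostic matrix. This matrix is an integral or weighted sum of the outer products of $\nabla\log(\pi_\ell/\rho)$, where $\pi_\ell$ is the pullback of $\pi$ through the current map $\mathfrak T_\ell=T_1\circ\cdots\circ T_\ell$. We allow any nonnegative weights for which the matrix is finite and nonzero.

**Proposition 6 (An uninformed direction is needed).** *Let $d\ge2$, and let $\pi$ as above be regular and non-Gaussian, with $f$ bounded. There is $c>0$ such that every composition of cubic rank-one layers, with directions chosen by this rule, satisfies*
$$\mathcal D_{\rm KL}((\mathfrak T_\ell)_\sharp\rho\,\|\,\pi)\ge c,$$
*whatever its depth and however its cubics are trained. Cubic rank-one layers acting within any fixed plane that contains $u$ make the divergence arbitrarily small. So do quintic layers acting along $u$ alone.*

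The proof is given in Appendix A.6. The first assertion limits expressiveness, so it persists if all the cubics are retrained jointly.

### 5.2 Triangular flows without rotations

Compose triangular cubic maps on $\mathbb R^d$ in a fixed variable order. The first component of the result lies in $\mathcal K$. Suppose the prior is Gaussian, the likelihood is positive and bounded, and the first posterior marginal is not Gaussian. By Proposition 5 and the data processing inequality, the reverse divergence is then bounded below, uniformly in the depth.

### 5.3 The lognormal distribution

The maps $(1+z/3^n)^{3^n}$ lie in $\mathcal K$, are bounded in absolute value by $e^{|z|}$, and converge to $e^z$. They satisfy (3) with a lognormal target. Hence the tail assumption in Proposition 5 cannot be weakened to finiteness of all moments.

## 6 Conclusions

We have determined when depth can replace degree in polynomial lazy maps. For the objective used in training, the critical degree is three in dimension at least two and five on the line. Restricting a flow to the informed subspace loses nothing when its layers are arbitrary diffeomorphisms, but it can destroy universality when their degree is fixed.

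Our results concern expressiveness. The constructions are not greedy and come with no bound on the depth, and the constant in Proposition 6 is not explicit. Quantitative versions remain open.

## A Proofs

### A.1 Proof of Proposition 1

Since $\mathcal C_p\subset\mathcal C_{p,r}$, sufficiency in part 1 follows from Proposition 2 and cases 1 and 2 of Proposition 3. Sufficiency in part 2 follows from case 3, because
$$\mathcal D_{\rm KL}(\pi\,\|\,\mathfrak T_\sharp\rho)=\mathcal D_{\rm KL}((\mathfrak T^{-1})_\sharp\pi\,\|\,\rho).$$

Suppose $d=1$ and $p\le4$. An increasing polynomial has odd degree, so every layer has degree at most three. The signs $U=\pm1$ can be moved to the innermost position, by replacing $\tau(z)$ with $-\tau(-z)$ where needed, and there they preserve $\rho$. Hence every $\mathfrak T_\sharp\rho$ equals $G_\sharp\rho$ for some $G\in\mathcal K$. Proposition 5 then rules out universality in reverse KL.

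Suppose $p\le2$. Each $\partial_i\tau_i$ is affine and positive, hence constant, so $\mathfrak T$ has constant Jacobian determinant. Non-universality of such flows is known [6]; here is an argument covering both divergences. If $X\sim\nu=\mathfrak T_\sharp\rho$, then $-\log\nu(X)$ has a shifted Gamma$(d/2)$ law. If $X\sim\pi\propto e^{-|x|^4}$, then $-\log\pi(X)$ has a shifted Gamma$(d/4)$ law. Convergence in either divergence would give $\nu_n\to\pi$ in $L^1$, so $\nu_n/\pi\to1$ in $\pi$-probability. The former laws would then converge to the latter, which is impossible. ∎

### A.2 Proof of Proposition 2

We use the following fact repeatedly. If $F_n\to F$ in every $L^q(\mu)$ and $h$ is continuous with polynomial growth, then $h\circ F_n\to h\circ F$ in every $L^q(\mu)$. Indeed, this sequence converges in probability and is bounded in every $L^q(\mu)$.

**Lemma 1.** *Let $\mathcal S\subset\mathcal A$ be closed under composition. If $F\in\overline{\mathcal S}(\mu)$ and $G\in\overline{\mathcal S}(F_\sharp\mu)$, then $G\circ F\in\overline{\mathcal S}(\mu)$.*

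*Proof.* Take $F_n,G_m\in\mathcal S$ with $F_n\to F$ under $\mu$ and $G_m\to G$ under $F_\sharp\mu$. We have $j_{G_m\circ F_n}=j_{G_m}\circ F_n+j_{F_n}$. By the fact above, $G_m\circ F_n\to G_m\circ F$ under $\mu$ for each fixed $m$. Finally, $G_m\circ F\to G\circ F$ under $\mu$. ∎

The next lemma uses the standard Lie bracket method of [1, 2, 5].

**Lemma 2.** *Every smooth diffeomorphism of $\mathbb R^d$ is a limit in $C^1_{\rm loc}$ of elements of $\mathcal C_3$, and also of elements of $\mathcal C_3^{-1}$.*

*Proof.* Inversion of diffeomorphisms is continuous in $C^1_{\rm loc}$, so it suffices to treat $\mathcal C_3$. Call a map on an open set *attainable* if it is a $C^1_{\rm loc}$ limit there of elements of $\mathcal C_3$. Compositions and $C^1_{\rm loc}$ limits of attainable maps are attainable.

Let $\mathfrak g$ be the set of smooth vector fields whose time-$t$ flows are attainable on their domains for all $t\ge0$. A field $v$ belongs to $\mathfrak g$ if, on every ball, there are attainable maps
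$$G_t=\mathrm{id}+tv+o(t)\quad\text{in }C^1\text{ as }t\downarrow0.$$
Indeed, $G_{t/n}^{\circ n}$ then converges to the flow in $C^1_{\rm loc}$, by convergence of Euler's method for the differential equation and its linearization.

Applying this criterion to products and commutators of flows shows that $\mathfrak g$ is a convex cone, and that $\pm v,\pm w\in\mathfrak g$ implies $\pm[v,w]\in\mathfrak g$. The cone is also invariant under linear changes of coordinates, and it contains every smooth $C^1_{\rm loc}$ limit of its elements.

Write $x$ for the first coordinate. Affine maps give $\pm\partial_x,\pm x\partial_x\in\mathfrak g$, and $x+tx^3$ gives $x^3\partial_x\in\mathfrak g$. The cubic $\theta_t(x)=x+tx^2+t^2x^3/2$ has positive derivative for all real $t$, which gives $\pm x^2\partial_x\in\mathfrak g$. Moreover,
$$\theta_{-\sqrt t}\circ\theta_{\sqrt t}(x)=x-tx^3+O(t^{3/2}),$$
so $-x^3\partial_x\in\mathfrak g$. Since $[x^2\partial_x,x^k\partial_x]=(k-2)x^{k+1}\partial_x$, we obtain $\pm x^k\partial_x\in\mathfrak g$ for all $k$.

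Linear changes of coordinates now give the fields $z\mapsto(a^\top z)^k\,b$ with $a^\top b\ne0$, and limits remove this restriction. These fields span the polynomial fields, so $\mathfrak g$ contains every smooth field.

Finally, let $\Psi$ be a smooth diffeomorphism. After composing with an affine map, assume $\Psi(0)=0$ and $\nabla\Psi(0)=I$. Then $\Psi_t(z)=\Psi(tz)/t$ is a smooth isotopy from the identity to $\Psi$. Freezing its time-dependent velocity field on short time intervals exhibits $\Psi$ as a $C^1_{\rm loc}$ limit of compositions of flows. ∎

We now prove the proposition. Let $\Psi\in\mathcal A$ be a smooth diffeomorphism. The measure $(\Sigma_R)_\sharp\mu$ has compact support, so Lemma 2 gives $\Psi\in\overline{\mathcal S}((\Sigma_R)_\sharp\mu)$. By Lemma 1, $\Psi\circ\Sigma_R\in\overline{\mathcal S}(\mu)$. As $R\to\infty$ we have $\Sigma_R(z)\to z$, with $|\Sigma_R(z)|\le|z|$ and $|j_{\Sigma_R}(z)|\le C|z|^2/R^2$. Hence $\Psi\circ\Sigma_R\to\Psi$ under $\mu$, which proves the first assertion.

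For the second, take smooth compactly supported cutoffs $0\le\chi_m\uparrow1$ and put
$$\nu_m=c_m\chi_m\pi+(1-\chi_m)\mu,\qquad c_m=\frac{\int\chi_m\,\mathrm d\mu}{\int\chi_m\,\mathrm d\pi}\to1.$$
Convexity of $s\log s$ and dominated convergence give
$$\mathcal D_{\rm KL}(\nu_m\|\pi)\le c_m\log c_m\int\chi_m\,\mathrm d\pi+\int(1-\chi_m)\log\frac\mu\pi\,\mathrm d\mu\to0.$$

The function $\mu-\nu_m$ is smooth and compactly supported with integral zero, so it equals $\operatorname{div}\xi$ for a smooth compactly supported field $\xi$. Following Moser [14], the time-one flow $\Psi_m$ of $\xi/((1-t)\mu+t\nu_m)$ pushes $\mu$ to $\nu_m$. It is the identity outside a compact set, so $\Psi_m\in\overline{\mathcal S}(\mu)$ by the first assertion. The right side of (1) is continuous for convergence under $\mu$, which concludes the proof. ∎

### A.3 Proof of Proposition 3

The limit in the next lemma is the classical Poincaré function of a repelling fixed point [13, §8].

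**Lemma 3.** *Let $P$ be smooth and odd, with $P'>0$, $P(1)=1$, $\lambda=P'(0)>1$, and $|P(x)|\le\lambda|x|$ on $[-1,1]$. Put $F_n(z)=P^{\circ n}(z/\lambda^n)$. Then*
$$|F_n(z)|\le\min(1,|z|),\qquad|\log F_n'(z)|\le Cz^2\qquad\text{for }|z|\le\lambda^n, \tag{4}$$
*and $F_n$ converges in $C^1_{\rm loc}$ to a squashing function $\sigma$.*

*Proof.* The first bound is immediate. The chain rule gives
$$\log F_n'(z)=\sum_{m=1}^n\log\frac{P'\big(F_{n-m}(z/\lambda^m)\big)}{\lambda}. \tag{5}$$
Since $P'$ is even, $|\log(P'(x)/\lambda)|\le C'x^2$ on $[-1,1]$. The $m$th term is therefore at most $C'z^2\lambda^{-2m}$ in absolute value, which proves (4).

For $0\le z\le\lambda^n$ we have $0\le F_{n+1}(z)\le F_n(z)$, so $F_n$ converges pointwise. The convergence is locally uniform by (4). Dominated convergence in (5) then gives locally uniform convergence of $\log F_n'$. ∎

**Case 1.** For the quintic (2),
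$$P'(x)=1+\tfrac{31}{25}(1-x^2)(1-5x^2)\ge1-\tfrac{31}{25}\cdot\tfrac45>0,$$
and the other hypotheses of Lemma 3 are clear. The maps $z\mapsto RF_n(z/R)$ lie in $\mathcal C_5$, and we claim that they converge to $\Sigma_R$ under $\rho$. By (4) and dominated convergence, only the region $|z|>R\lambda^n$ needs attention.

For $|x|\ge1$ we have $1\le|P(x)|\le2|x|^5$ and $|\log(P'(x)/\lambda)|\le C|x|$. Put $y=|z|/(R\lambda^n)>1$. By induction, $P^{\circ k}(y)\le(2y)^{5^k}$. Since $2y\le e^{y^2}$, formula (5) gives
$$|F_n(z/R)|+|\log F_n'(z/R)|\le Cn\,(2y)^{5^n}\le Cn\exp\big((5/\lambda^2)^nz^2\big).$$
Because $\lambda^2>5$, for each fixed $q$ and all large $n$ the $q$th power of this bound is at most $(Cn)^qe^{z^2/4}$. Its Gaussian integral over $|z|>\lambda^n$ tends to zero, which proves the claim.

**Case 2.** We display only the first two coordinates $(x,y)$; the others are fixed. Put
$$S_g(x,y)=(x,\,y+g(x)),\qquad D_a(x,y)=(x,\,a(x)y).$$
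Let $\mathcal R$ be the intersection of the sets $\overline{\mathcal C_3}(\mu)$ over all $\mu$ with finite moments of all orders. It is closed under composition by Lemma 1. It is also closed in $\mathcal A$ under pointwise convergence of $(F,j_F)$ with a common polynomial bound.

*Step 1: polynomial shears.* This step is a degeneration argument of the kind used by Edo [7]. Let $V$ be the set of polynomials $g$ with $S_g\in\mathcal R$. Composition and affine conjugation show that $V$ is a translation-invariant vector space. Taking finite differences, we see that if $V$ contains a polynomial of degree $k$, it contains all polynomials of degree at most $k$.

For $\varepsilon>0$, the map $(x,\,y+(x+\varepsilon y)^3)$ lies in $\mathcal C_3$, because in the linear coordinates $(x,w)$ with $w=x+\varepsilon y$ it reads $w\mapsto w+\varepsilon w^3$. Its Jacobian determinant is $1+3\varepsilon w^2$. Letting $\varepsilon\to0$ gives $x^3\in V$.

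Suppose $x^k\in V$ with $k\ge3$, and let $L(x,y)=(x+\varepsilon^2y,\,y)$. Then
$$S_{-x^k/\varepsilon}\circ L\circ S_{x^k/\varepsilon}(x,y)=\Big(X,\ y+\frac{x^k-X^k}{\varepsilon}\Big),\qquad X=x+\varepsilon x^k+\varepsilon^2y.$$
This map is polynomial in $(\varepsilon,x,y)$, has determinant one, and equals $(x,\,y-kx^{2k-1})$ at $\varepsilon=0$. Thus $x^{2k-1}\in V$, and $V$ contains all polynomials.

*Step 2: polynomial scalings.* Let $g$ be a polynomial, $c>0$, and $\theta(w)=cw+w^3/3$. By Step 1, $\mathcal R$ contains
$$(x,y)\mapsto\Big(x,\ \frac{\theta(g(x)+\varepsilon y)-\theta(g(x))}{\varepsilon}\Big),$$
whose determinant is $c+(g(x)+\varepsilon y)^2$. Letting $\varepsilon\to0$ gives $D_{c+g^2}\in\mathcal R$.

*Step 3: smooth shears and scalings.* Call $\mu$ sub-Gaussian if $\int e^{c|z|^2}\mathrm d\mu<\infty$ for some $c>0$. Let $\mathcal R'$ be the set of maps of at most linear growth that lie in $\overline{\mathcal C_3}(\mu)$ for every sub-Gaussian $\mu$. Such maps preserve sub-Gaussianity, so $\mathcal R'$ is closed under composition by Lemma 1.

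Polynomials are dense in $L^q(\nu)$, $1\le q<\infty$, whenever the probability measure $\nu$ on $\mathbb R$ has a finite exponential moment. Applying this to the first marginal of $\mu$, Step 1 gives $S_g\in\mathcal R'$ for every smooth $g$ of at most linear growth.

Likewise, $D_a\in\mathcal R'$ for every smooth $a$ bounded between positive constants. To see this, fix $0<c<\inf a$, approximate $\sqrt{a-c}$ by polynomials, and use Step 2. The log-Jacobians converge because $s\mapsto\log(c+s^2)$ is Lipschitz.

*Step 4: maps of one coordinate.* We store a coordinate at a small scale, an idea used for coupling flows in [11]. Let $\psi$ be smooth with $\psi'$ bounded between positive constants. Two shears and some linear maps produce
$$(x,y)\mapsto(x,w)\mapsto\Big(w,\ \frac{\psi^{-1}(w)-x}{\varepsilon}\Big),\qquad w=\psi(x)+\varepsilon y.$$
This element of $\mathcal R'$ has determinant of modulus one, and its second component is bounded by $|y|/\inf\psi'$. Letting $\varepsilon\to0$ gives $(\psi(x),\,y/\psi'(x))\in\mathcal R'$. Composing with $D_a$ for $a=\psi'\circ\psi^{-1}$ gives $(\psi(x),y)\in\mathcal R'$.

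By permuting coordinates, the map that applies $\psi$ to every coordinate lies in $\mathcal R'$. Take $\psi(x)=R\arctan(x/R)+\eta x$ with $0<\eta\le1$, and note that $(1+x^2)^{-1}\le\psi'\le2$. Letting $\eta\to0$ gives $\Sigma_R\in\overline{\mathcal C_3}(\rho)$ with $\sigma=\arctan$.

**Case 3.** Apply Lemma 3 to the inverse $P$ of $x\mapsto(x+x^3)/2$, for which $\lambda=2$. On all of $\mathbb R$,
$$|P(x)|\le2|x|,\qquad|\log(P'(x)/2)|=\log(1+3P(x)^2)\le12x^2.$$
By (5), $|F_n(z)|\le|z|$ and $|\log F_n'(z)|\le Cz^2$ for all $z$. Apply $RF_n(\cdot/R)$ to each coordinate and use dominated convergence. ∎

### A.4 Proof of Proposition 4

The case $\gamma=0$ is trivial. Otherwise, rescale and reflect so that $\gamma=1/3$ and $0\le\beta\le1$. Put
$$A=\frac{a'}a=1-\beta a+\frac{a^2}3\ge\frac14,\qquad v=\frac{b'}b-1=\beta b+\frac{b^2}3\ge0.$$
A direct computation gives $(a'+b')/(a+b)=A+v-ab/3$. We must therefore show that
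$$J:=4A^2(1+v)^2-A-v+\frac{ab}3\ge0.$$

Write $4A^2(1+v)^2=4A^2+4A^2(2v+v^2)$. Use $4A^2\ge2A-\frac14$ in the first term and $4A^2\ge\frac14$ in the second. With $m=a+b/2$, this gives
$$J\ge A-\frac14-\frac v2+\frac{v^2}4+\frac{ab}3=\frac34-\beta m+\frac{m^2}3+\frac{v^2-b^2}4.$$
Now $m^2/3-\beta m\ge-\frac34\beta^2$ and $v^2\ge\beta^2b^2+b^4/9$, so
$$4J\ge(1-\beta^2)(3-b^2)+\frac{b^4}9.$$
This is nonnegative if $b^2\le3$. Otherwise it is at least $3-b^2+b^4/9=(b^2/3-3/2)^2+3/4$. ∎

### A.5 Proof of Proposition 5

The plan is to count the layers that are appreciably nonlinear on a given interval. Each such layer triples the logarithmic growth rate of the composition, and Proposition 4 prevents the other layers from undoing this.

**One layer.** Let $\phi$, $a'$ and $b'$ be as in Proposition 4, and put $x=\sqrt\gamma\,|s|$. Then $\phi(s)/s$ lies between $1-\sqrt3x+x^2$ and $1+\sqrt3x+x^2$. Consequently,

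$$\tfrac14\max(1,x^2)\le\frac{\phi(s)}s\le(1+x)^2,\qquad\text{and}\qquad\Big|\log\frac{\phi(s)}s\Big|\le2x\ \text{ if }x\le\tfrac1{10}. \tag{6}$$

The function $N$ is increasing in each argument and homogeneous of degree one, with $N(a,a)=a$. Since $a^3+b^3\le(a+b)^3$, we have $N(a^3,b^3)\ge4^{-1/3}N(a,b)^3$. By (6), $a'\ge\gamma a^3/4$ and $b'\ge\gamma b^3/4$, so

$$N(a',b')\ge\tfrac18\gamma N(a,b)^3. \tag{7}$$

**Many layers.** Let $\Phi=\phi_\ell\circ\cdots\circ\phi_1$, where each $\phi_k(s)=s+\beta_ks^2+\gamma_ks^3$ is nondecreasing. Let $[-a_k,b_k]$ be the image of $[-e^t,e^t]$ under the first $k$ layers, and put
$$M_k(t)=\max(a_k,b_k),\qquad N_k(t)=N(a_k,b_k)\le M_k(t),\qquad L(t)=\log M_\ell(t).$$

The nonlinearity of layer $k$ is measured by $w_k(t)=\sqrt{\gamma_k}\,M_{k-1}(t)$, which is continuous and nondecreasing in $t$. Fix $\delta=10^{-4}$, and call layer $k$ *active at $t$* if $w_k(t)\ge\delta$. Let $n(t)$ be the number of active layers, and let $W(t)$ be the sum of $w_k(t)$ over the inactive layers. Note that $W(t)=0$ for all large $t$.

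We use the absolute constants
$$\kappa=\tfrac13\log4+2\delta,\qquad\omega=\frac2{\log3},\qquad K_0=\tfrac12\log\big(8(1+1/\delta)^2\big).$$
The inequality $4^{1/3}<\sqrt3$ enters through $\kappa\omega<0.85$.

**Lemma 4.** *Let $t<t'$, and suppose that*
$$\Delta(t,t'):=t'-t-\kappa\big(n(t')-n(t)\big)-4W(t')-K_0\ge0.$$
*Then*
$$L(t')-L(t)\ge3^{n(t)}\Delta(t,t'),\qquad W(t)\le\delta\big(n(t')-n(t)\big)+e^{-\Delta(t,t')}W(t').$$

*Proof.* Put $E_k=\log N_k(t')-\log M_k(t)$, so that $E_0=t'-t$. There are three kinds of layers.

* Suppose layer $k$ is active at $t$. Then (6) gives $M_k(t)\le(1+1/\delta)^2\gamma_kM_{k-1}(t)^3$. Together with (7), this yields $E_k\ge3E_{k-1}-2K_0$. Set $\epsilon_k=0$.
* Suppose it is active at $t'$ but not at $t$. Then Proposition 4 and (6) give $E_k\ge E_{k-1}-\epsilon_k$ with $\epsilon_k=\kappa$.
* Suppose it is inactive at $t'$. Then (6) gives $E_k\ge E_{k-1}-\epsilon_k$ with $\epsilon_k=4w_k(t')$.

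Let $\tilde E_k=E_k-K_0-\sum_{i>k}\epsilon_i$, so that $\tilde E_0=\Delta(t,t')\ge0$. We have $\tilde E_k\ge3\tilde E_{k-1}$ for layers of the first kind, and $\tilde E_k\ge\tilde E_{k-1}$ for the others. Hence $E_\ell\ge3^{n(t)}\Delta(t,t')$, and $E_k\ge\Delta(t,t')$ for all $k$.

Since $M_k(t')\ge e^{E_k}M_k(t)$, the first claim follows, and also $w_k(t)\le e^{-\Delta(t,t')}w_k(t')$ for all $k$. Summing this bound over layers of the third kind, and $w_k(t)\le\delta$ over layers of the second kind, gives the second claim. ∎

The next lemma removes the term $W(t')$. This is needed because a composition may contain arbitrarily many nearly affine layers.

**Lemma 5.** *For every $\Lambda\ge0$ there is $s_\Lambda>0$, independent of $\Phi$ and $t$, with the following property. If $n(t+s)-n(t)\le\omega s+\Lambda$ for all $s\ge0$, then for all $s\ge s_\Lambda$,*

$$L(t+s)-L(t)\ge3^{n(t)}\,\frac s{10}, \tag{8}$$

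$$W(t)\le\delta\big(n(t+s)-n(t)\big)+se^{-s/10}. \tag{9}$$

*Proof.* We first show that $W(t+s)\le s/100$ for all $s\ge s_\Lambda$. Since $W$ eventually vanishes, it suffices to show that the bound at $20s$ implies the bound at $s$. The bound at $20s$ gives
$$\Delta(t+s,t+20s)\ge19s-17s-0.8s-\kappa\Lambda-K_0\ge s,$$
provided $s_\Lambda$ is large. Lemma 4 and $20\omega\delta<0.004$ then give
$$W(t+s)\le\delta(20\omega s+\Lambda)+e^{-s}s/5\le s/100,$$
again provided $s_\Lambda$ is large.

Enlarging $s_\Lambda$ once more, we obtain
$$\Delta(t,t+s)\ge s-0.85s-0.04s-\kappa\Lambda-K_0\ge s/10.$$
Now (8) and (9) follow from Lemma 4. ∎

We now prove the proposition, passing to subsequences freely.

**Step 1: normalization.** Let $G$ be the increasing transport from $\rho$ to $\pi$. It is continuous and strictly increasing. Weak convergence implies convergence of quantiles, so $G_j\to G$ pointwise, and locally uniformly by monotonicity.

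By monotonicity, $|G_j|$ is at least $\max_{[-x,x]}|G_j|$ on one of the half-lines $[x,\infty)$ and $(-\infty,-x]$. The same holds for $G$. Markov's inequality and the two moment assumptions therefore give

$$\max_{[-x,x]}|G_j|\le e^{C(1+x^2)},\qquad\max_{[-x,x]}|G|\le C(1+x)^{2/\alpha}\qquad(x\ge0). \tag{10}$$

By the mean value theorem, choose $z_j\in[-1,1]$ with $G_j'(z_j)=(G_j(1)-G_j(-1))/2$. These derivatives converge to some $m_*>0$, and we may assume $z_j\to z_*$. Then
$$\Phi_j(s):=\frac{G_j(z_j+s)-G_j(z_j)}{G_j'(z_j)}\ \longrightarrow\ \Phi_\infty(s):=\frac{G(z_*+s)-G(z_*)}{m_*}.$$

Every layer of $G_j$ has positive derivative along the orbit of $z_j$. Translating and rescaling between the layers thus writes $\Phi_j$ as a composition of nondecreasing maps $s+\beta s^2+\gamma s^3$. Let $L_j,n_j,W_j$ be the associated functions. By (10) and the convergence of $\Phi_j$, there is $Q$ such that, for all $j$,
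$$-Q\le L_j(t)\le Qe^{2t}\qquad(t\ge0).$$

**Step 2: the moment bound limits the number of active layers.** The function $n_j$ is a bounded, nondecreasing, right-continuous step function. Hence $n_j(t)-\omega t$ attains its maximum over $[0,\infty)$ at some $t_j$. Lemma 5 applies at $t_j$ with $\Lambda=0$, and (8) gives
$$3^{n_j(t_j)}s_0/10\le Qe^{2t_j+2s_0}+Q.$$
Since $3^{\omega t}=e^{2t}$, the maximum is bounded independently of $j$. Thus, for some $\Lambda_0\ge0$,
$$n_j(t)\le\omega t+\Lambda_0\qquad\text{for all }j\text{ and all }t\ge0.$$
In particular, Lemma 5 applies at every fixed $t\ge0$, for all $j$, with $\Lambda=\omega t+\Lambda_0$.

**Step 3: only finitely many layers survive.** Fix $t\ge0$ and let $j\to\infty$ in (8). By the second bound in (10), for all large $s$,
$$\limsup_j3^{n_j(t)}\le\frac{10}s\Big(\frac2\alpha(t+s)+C\Big).$$
Letting $s\to\infty$ gives $\limsup_j3^{n_j(t)}\le20/\alpha$. Hence $n_*=\max_{t\ge0}\limsup_jn_j(t)$ is finite.

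Choose $t_*\ge0$ and a subsequence along which $n_j(t_*)=n_*$. For each $t\ge t_*$ we then have $n_j(t)=n_*$ for all large $j$. By (9), $\limsup_jW_j(t)\le se^{-s/10}$ for all large $s$. Therefore

$$W_j(t)\to0\qquad\text{for every }t\ge t_*. \tag{11}$$

**Step 4: passage to the limit.** Write
$$\Phi_j=\Theta_{n_*}\circ\psi_{n_*}\circ\cdots\circ\Theta_1\circ\psi_1\circ\Theta_0,$$
where the $\psi_i$ are the layers active at $t_*$ and the $\Theta_i$ are the blocks of layers between them. All these maps depend on $j$.

By (6), $M_{k'}(t_*)\ge4^{-n_*}e^{-2W_j(t_*)}M_k(t_*)$ whenever $k\le k'$. Since $M_0(t_*)=e^{t_*}$ and $L_j(t_*)$ is bounded, all the $M_k(t_*)$ lie in a compact subset of $(0,\infty)$ independent of $j$. The bound $M_k\ge\gamma_kM_{k-1}^3/4$ from (6) then shows that the $\gamma_k$, and hence the $\beta_k$, are bounded. We may therefore assume that each $\psi_i$ converges coefficientwise to a nondecreasing polynomial $\psi_i^\infty(s)=s+\beta s^2+\gamma s^3$.

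Fix $t\ge t_*$. For large $j$, all the layers in the blocks are inactive at $t$. By (6), along the orbit of any point of $[-e^t,e^t]$, each block multiplies its argument by a factor between $e^{-2W_j(t)}$ and $e^{2W_j(t)}$. These factors tend to one by (11). Hence
$$\Phi_\infty=\psi_{n_*}^\infty\circ\cdots\circ\psi_1^\infty,$$
and so $G\in\mathcal K$.

**Step 5: the remaining assertions.** If $G\in\mathcal K$ is not affine, it has degree at least three, so $\int e^{|G|^\alpha}\mathrm d\rho=\infty$ for $\alpha>2/3$. Thus $\pi$ is Gaussian when $\alpha>2/3$.

Finally, suppose $\mathcal D_{\rm KL}((G_j)_\sharp\rho\,\|\,\pi)\to0$. Pinsker's inequality gives weak convergence, and the Donsker–Varadhan inequality gives
$$\int|G_j|^\alpha\,\mathrm d\rho\le\mathcal D_{\rm KL}((G_j)_\sharp\rho\,\|\,\pi)+\log\int e^{|x|^\alpha}\mathrm d\pi.$$
So (3) holds with $q=\alpha$. ∎

### A.6 Proof of Proposition 6

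Let $\bar\pi\propto f\rho$ be the marginal of $\pi$ along $u$. Every gradient of $\log(\pi/\rho)$ is parallel to $u$, so the first layer has direction $\pm u$. After that layer, $\pi_1/\rho$ depends only on $z_1$.

By induction, every later diagnostic matrix is a positive multiple of $e_1e_1^\top$. Every later orthogonal factor thus has the form $\operatorname{diag}(\pm1,O)$, and $\pi_\ell/\rho$ again depends only on $z_1$. Absorbing signs as in Appendix A.1, we find
$$\mathcal D_{\rm KL}((\mathfrak T_\ell)_\sharp\rho\,\|\,\pi)=\mathcal D_{\rm KL}(G_\sharp\rho\,\|\,\bar\pi)\quad\text{for some }G\in\mathcal K.$$

Since $f$ is bounded, $\bar\pi$ satisfies the tail assumption of Proposition 5 with $\alpha=1$. It is not Gaussian, so
$$c=\inf_{G\in\mathcal K}\mathcal D_{\rm KL}(G_\sharp\rho\,\|\,\bar\pi)>0.$$

For the last two assertions, apply Proposition 1 with $p=3$ to the marginal of $\pi$ on the chosen plane, or with $p=5$ to $\bar\pi$. Then extend the layers by the identity on the orthogonal complement, where $\pi$ is an independent standard Gaussian. ∎
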